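\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{namedassumption}[1]
{\par\medskip\noindent\textbf{Assumption [#1].}\ }{\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\pp}{\mathrm p}
\newcommand{\nn}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\newcommand{\calT}{\mathcal T}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Invariant-Measure Estimators:\\
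Localization, Expansions of Every Order and Bias Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yano obtained second-order stochastic expansions for estimators built from
the invariant measure of a data-dependent diffusion. His theorem requires a
smooth statistical input, and it assumes that the invariant measure
concentrates at the true parameter. At every positive temperature, we prove
the concentration from conditions on the input, dispense with its
smoothness, and expand to every order in weighted total variation.

For a regular likelihood, identifiability suffices for concentration, even
when the drift is not a gradient and the Kullback--Leibler divergence has
infinitely many critical components. The expansion covers discontinuous
estimating functions, such as those of quantile regression, and decision
rules under general losses.

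For independent observations and any $k$, we construct a correction that uses
a single invariant measure and has bias $O(n^{-k})$ for all smooth
functionals at once. In exponential families we give a correction with this
property in closed form.
\end{abstract}

\section{Introduction}

Let $(\mathcal X_n,\mathcal A_n,\{P_{n,\theta}:\theta\in\Theta\})$ be
statistical experiments whose parameter ranges over a compact Riemannian
manifold $(\Theta,g)$. Let $\theta_0$ be the true value and $a_n\downarrow0$
the rate of estimation. The data enter through a random one-form $\Psi_n$.
For a log likelihood $\ell_n$ one takes $\Psi_n=-a_n^2\dd\ell_n$, with $g$ the
Fisher metric. Given a temperature $\tau$ and a vector field $V$,
Yano~\cite{Yano} proposed to run the reflected diffusion
\begin{equation}\label{eq:sde}
 \dd\theta_t=\tfrac12\{-a_n^{-2}g^{-1}\Psi_n+V\}(\theta_t)\,\dd t
 +\sqrt\tau\,\dd B_t-\nn(\theta_t)\,\dd K_t
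\end{equation}
and to base estimation on its invariant probability measure $\mu_n$. Here $B$
is Brownian motion on $(\Theta,g)$, $\nn$ is the outward unit normal and $K$
is the local time on the boundary. The estimators are averages $\mu_n(f)$ and
functions $\gamma(\widehat z_n)$ of a minimizer $\widehat z_n$ of the expected
loss under $\mu_n$. Since the drift need not be a gradient, there is in
general no formula for $\mu_n$.

The main result of that paper, \cite[Theorem 4.1]{Yano}, expands both
estimators with error $o(a_n^2)$. It implies that, for $\tau=1$ and a suitable
$V$, the estimator $2\gamma(\widehat z_n)-\mu_n(\gamma)$ has bias $o(a_n^2)$
for every smooth $\gamma$ on $\Theta$. The theorem has three restrictions.
It assumes that the unknown measure $\mu_n$ is localized at $\theta_0$, it
needs two derivatives of $\Psi_n$, and it stops at second order. We remove
all three for every $\tau>0$.

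First, Theorem~\ref{thm:loc} derives localization from uniform convergence of
$\Psi_n$ to a limit $\Psi^{\theta_0}$. If $\Psi^{\theta_0}=\dd U$, it is enough
that $\theta_0$ be the unique global minimizer of $U$. Nothing is assumed
about the other critical points.

Second, Theorem~\ref{thm:main} expands the law of $(\theta-\theta_0)/a_n$ under
$\mu_n$ as
\[
 p_{n,0}+p_{n,1}+\dots+p_{n,k}+O(a_n^{\alpha(k+1)})
\]
for every $k$, in polynomially weighted total variation and in every $L^q$ of
the data. The term $p_{n,0}$ is Gaussian, and each further term comes from the
preceding one through the same linear operator. One has $\alpha=1$ in smooth
i.i.d.\ models. One has $\alpha=1/2$ under the hypotheses of \cite{Yano}, and
also in quantile regression. No derivative of $\Psi_n$ is used at any order.

Third, for i.i.d.\ data, Theorem~\ref{thm:bias} constructs a function $H_n$ on
$\Theta$, polynomial in the value of $\Psi_n$ and independent of $\gamma$, with
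\[
 \E_{n,\theta_0}\bigl[\mu_n(\gamma)+\Cov_{\mu_n}(\gamma,H_n)\bigr]
 =\gamma(\theta_0)+O(a_n^{k+1}).
\]
Thus one run of \eqref{eq:sde} corrects all smooth functionals to a prescribed
order. The correction of \cite{Yano} cannot do better than $a_n^4$ for all
$\gamma$, whatever the drift and the loss (Remark~\ref{rem:barrier}).

We now turn to earlier work. Complete expansions of posteriors for smooth
likelihoods go back to Johnson~\cite{Johnson}. For non-reversible diffusions,
Sheu~\cite{Sheu}, Mikami~\cite{Mikami}, and Le Peutrec, Michel and
Nectoux~\cite[Theorem 2]{LMN} obtain sharp asymptotics and expansions of the
invariant density for a fixed smooth drift with one equilibrium. Our drift is
random and only measurable, and it may have many equilibria. Our recursion is
the adjoint of the Ornstein--Uhlenbeck iteration in \cite[Section 7]{Yano}. We
run it on densities instead of polynomials, in the weighted spaces used by
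Gallay and Wayne~\cite{GW}.

The classical route to localization is Freidlin--Wentzell theory
\cite[Chapter 6]{FW}, which assumes that finitely many equivalence classes
contain all limit sets of the flow; see \cite{BB,GL} for the Hamilton--Jacobi
viewpoint. We avoid this assumption. Our proof uses logarithmic gradient
estimates in the manner of Bogachev and R\"ockner~\cite{BR}, and a Morse--Sard
argument borrowed from weak KAM theory \cite{Sorrentino,FFR}.

In smooth models, bias can be removed to any order by Taylor
series~\cite{Withers} or by iterating the bootstrap~\cite{HM,Kol}. What is new
here is that a single invariant measure suffices, also for discontinuous
inputs. For such inputs, Chernozhukov and Hong~\cite{CH} give the first-order
theory of quasi-posteriors, and Franguridi, Gafarov and W\"uthrich~\cite{FGW}
correct the $n^{-1}$ bias of quantile regression. Iba~\cite{Iba} uses
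posterior cumulants to estimate the leading bias of a posterior mean. Our
formula for exponential families extrapolates to temperature $-1$. This idea
is related to simulation extrapolation~\cite{CS} and to unbiased estimation by
Laplace inversion~\cite{WMI}.

Sections~\ref{sec:setup} and~\ref{sec:ass} give the setting and the
assumptions. Section~\ref{sec:main} states the localization and the expansion,
and Section~\ref{sec:bias} treats bias. Sections~\ref{sec:pfloc}
to~\ref{sec:rest} contain the proofs.

\section{Statistical Setup}\label{sec:setup}

\subsection{One-form and invariant probability measure}

The manifold $\Theta$ is compact, connected and smooth, of dimension $\pp$,
with possibly empty smooth boundary, and $\theta_0\in\Theta^\circ$. We write
$d$, $\vol$, $\nabla$, $\Delta$ and $\br{\cdot,\cdot}$ for the distance, volume,
connection, Laplacian and inner product of $g$. The one-form $\Psi_n$ is jointly
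measurable in the data and the parameter, and bounded for each data set.

Fix $\tau>0$. The smooth vector field $V$ may depend on $n$, provided that
$\sup_n\|V\|_\infty<\infty$. Put
\[
 \epsilon_n:=\tau a_n^2,\qquad \Xi_n:=\Psi_n-a_n^2gV .
\]
The generator $L_n$ of \eqref{eq:sde} satisfies
$2a_n^2L_nf=\epsilon_n\Delta f-\br{\Xi_n,\dd f}$, with Neumann boundary
condition. Its stationary equation is
\begin{equation}\label{eq:stat}
 \int_\Theta\br{\epsilon\,\dd\rho+\rho\,\Xi,\dd\varphi}\,\dd\!\vol=0
 \qquad\text{for all }\varphi\in H^1(\Theta),
\end{equation}
with $(\epsilon,\Xi)=(\epsilon_n,\Xi_n)$. By Lemma~\ref{lem:harnack}, exactly one
probability density $\rho_n\in H^1(\Theta)$ solves it. We define
$\mu_n:=\rho_n\vol$. For smooth $\Psi_n$ this is the measure of \cite{Yano}.

We do not treat $\tau=0$. In that case every root of $\Xi_n$ carries an
invariant point mass, while a discontinuous $\Xi_n$ may have no root.

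\subsection{Decision rule}

As in \cite{Yano}, $Z$ is a compact manifold and the loss
$W:\Theta\times Z\to\R$ is continuous. Each $W(\theta,\cdot)$ has a unique
minimizer $m(\theta)$, with $m(\Theta^\circ)\subset Z^\circ$. Near the graph of
$m$ the loss is smooth, and its Hessian $g_W$ in $z$ is positive definite on
that graph. The decision $\widehat z_n$ is any measurable minimizer of
$Q_n(z):=\mu_n(W(\cdot,z))$. Functionals are real-valued; vector-valued ones are
handled componentwise.

\section{Notation and Assumptions}\label{sec:ass}

\subsection{Notation}

We often write $a$ for $a_n$. The relation $X_n=O_*(b_n)$ means that
$|X_n|/b_n$ is dominated by random variables that are bounded in
$L^q(P_{n,\theta_0})$ as $n\to\infty$, for every $q<\infty$. We call $X_n$
\emph{negligible} if it is $O_*(a^L)$ for all $L$. An event is
\emph{overwhelming} if the indicator of its complement is negligible.

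Fix a chart $x$ with $x(\theta_0)=0$, and identify tensors with their
components. Put $g_0:=g(\theta_0)$ and $\br u:=(1+|u|^2)^{1/2}$. The letter $I$
denotes a multi-index, and on $\R^\pp$ the symbol $\nabla$ is the Euclidean
gradient. Fix a smooth $\chi:\R^\pp\to[0,1]$ equal to $1$ on $|u|\le1/2$ and to
$0$ on $|u|\ge1$. Define
\[
 \zeta_n:=-a_n^{-1}g^{-1}\Psi_n,\qquad \xi_n:=\zeta_n(\theta_0).
\]

\subsection{Assumptions}

\begin{namedassumption}{B1}
$\xi_n=O_*(1)$, and there is $\alpha\in(0,1]$ such that, for each
$\kappa\in(0,1)$,
\[
 \sup_{|u|\le a^{\kappa-1}}
 \frac{|\zeta_n(au)-\xi_n+u|}{a^\alpha\br u+a|u|^2}=O_*(1).
\]
\end{namedassumption}

Assumption [A1] of \cite{Yano} gives $\Psi_n(\theta_0)=O_*(a)$,
$\partial\Psi_n(\theta_0)-g_0=O_*(a^{1/2})$ and
$\sup_{|x|\le a^\kappa}|\partial^2\Psi_n|=O_*(1)$. By Taylor's formula it
implies [B1] with $\alpha=1/2$, in any chart. The localization hypothesis of
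\cite{Yano} reads as follows.

\begin{namedassumption}{A2}
For some $\kappa\in(0,1)$, $\mu_n\{d(\cdot,\theta_0)\ge a^\kappa\}$ is negligible.
\end{namedassumption}

We shall derive it from a condition that does not involve $\mu_n$, $\tau$ or
$V$.

\begin{namedassumption}{B2}
There are $\beta\in(0,1]$ and a smooth deterministic one-form $\Psi^{\theta_0}$
such that
\[
 \|\Psi_n-\Psi^{\theta_0}\|_\infty=O_*(a^\beta),\qquad
 \Psi^{\theta_0}(\theta_0)=0,\qquad \nabla\Psi^{\theta_0}(\theta_0)=g_0 .
\]
Moreover, some $U\in C^\infty(\Theta)$ has $\theta_0$ as its unique global
minimizer and satisfies one of the following:
\begin{enumerate}[label=(\roman*),nosep]
\item $\Psi^{\theta_0}=\dd U$;
\item $\br{\Psi^{\theta_0},\dd U}>0$ on $\Theta\setminus\{\theta_0\}$, and
$\nn U\ge0$ on $\partial\Theta$.
\end{enumerate}
\end{namedassumption}

For a likelihood, take $U$ to be the limiting Kullback--Leibler divergence.
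Then (i) holds, and uniqueness of the minimizer is identifiability.

The assumptions above allow dependent data. The next one is used only for
bias.

\begin{namedassumption}{S}
The observations $X_1,\dots,X_n$ are i.i.d.\ with law $P_\theta$,
$a_n=n^{-1/2}$, and $\Psi_n=n^{-1}\sum_i\psi(X_i,\cdot)$. For each
$\theta\in\Theta^\circ$, the form $\Psi^\theta:=\E_\theta\psi(X,\cdot)$ satisfies
\[
 \Psi^\theta(\theta)=0,\qquad
 \nabla\Psi^\theta(\theta)=\Cov_\theta\psi(X,\theta)=g(\theta),
\]
and admits a function $U$ as in [B2]. One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The form $\psi(X,\cdot)$ is smooth, and each
$\|\nabla^j\psi(X,\cdot)\|_\infty$, $j\ge0$, has all moments. The joint moments
of the tensors $\nabla^j\psi(X,\theta)$ under $P_\theta$ are smooth in $\theta$.
\item $\Theta\subset\R^\pp$ with its standard coordinates, $X=(Y,S)$, and
\[
 \psi(X,\vartheta)=\psi_0(S,\vartheta)
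 +\psi_1(S,\vartheta)\,\one\{Y\le b(S)\cdot\vartheta\}.
\]
The law of $S$ does not depend on $\theta$, and $b$ is bounded. The functions
$\psi_0,\psi_1$ are smooth in $\vartheta$, the conditional distribution function
$F_\theta(t\mid S)$ of $Y$ is smooth in $(\theta,t)$, and these three functions
and each of their derivatives are uniformly bounded.
\end{enumerate}
\end{namedassumption}

The equality of the two tensors with $g$ is the Godambe normalization
\cite[Appendix A]{Yano}. Case (b) is the form taken by the estimating functions
of linear quantile regression, with or without instruments.

\begin{proposition}\label{prop:S}
Under [S], Assumptions [B1] and [B2] hold at every $\theta_0\in\Theta^\circ$, with
$\beta=1$. One can take $\alpha=1$ in case (a) and $\alpha=1/2$ in case (b).
\end{proposition}

\section{Stochastic Expansion of Every Order}\label{sec:main}

\subsection{Localization}

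\begin{theorem}\label{thm:loc}
Assume [B2] and let $0<\kappa<\beta$. There is $c>0$ such that, on an
overwhelming event,
\[
 \mu_n\{d(\cdot,\theta_0)\ge a_n^\kappa\}\le\exp(-c\,a_n^{2\kappa-2}).
\]
In particular, [A2] holds.
\end{theorem}

Case (i) rests on the following deterministic fact. It requires no relation
between the size of the noise and the size of the perturbation.

\begin{proposition}\label{prop:gibbs}
Let $U\in C^\infty(\Theta)$ be arbitrary. Let $\epsilon_k\to0$, and let $v_k$ be
measurable one-forms with $\|v_k\|_\infty\to0$. Let $\rho_k$ be the probability
density solving \eqref{eq:stat} with $(\epsilon,\Xi)=(\epsilon_k,\dd U-v_k)$. Then
\[
 \epsilon_k\log\rho_k\longrightarrow\min U-U\qquad\text{uniformly on }\Theta .
\]
\end{proposition}

In particular, when $\Psi_n$ converges uniformly to $\dd U$, [A2] fails unless
$\theta_0$ is a global minimizer of $U$.

\subsection{The expansion}

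For $N>\pp/2+1$, let $L^2_N$ and $H^1_N$ be the spaces on $\R^\pp$ with norms
\[
 \|p\|_{0,N}:=\|\br u^Np\|_{L^2},\qquad
 \|p\|_{1,N}:=\|p\|_{0,N}+\|\nabla p\|_{0,N}.
\]
Let $\phi_\xi$ be the normal density with mean $\xi$ and covariance
$\tau g_0^{-1}$. It is annihilated by
\[
 \mathcal A_\xi p:=\Div\{\tau g_0^{-1}\nabla p+(u-\xi)p\}.
\]
For a vector field $F\in L^2_N$, let $G_\xi F$ be the unique $p\in H^1_N$ with
$\mathcal A_\xi p=\Div F$ and $\int p=0$ (Lemma~\ref{lem:OU}). Write
$\Gamma^l:=g^{ij}\Gamma^l_{ij}$ for the contracted Christoffel symbols, and set
\begin{align*}
 r_n(u)&:=\chi(a^{1/2}u)\,\{\zeta_n(au)-\xi_n+u+a(V-\tau\Gamma)(au)\},\\
 E_n(u)&:=\chi(a^{1/2}u)\,\{g^{-1}(au)-g_0^{-1}\}.
\end{align*}
The terms of the expansion are
\begin{equation}\label{eq:rec}
 p_{n,j}:=T_n^j\phi_{\xi_n},\qquad
 T_np:=G_{\xi_n}\{r_np-\tau\Div(E_np)\},
\end{equation}
where the divergence of a matrix is taken row by row. Finally, define
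$u_n:\Theta\to\R^\pp$ by $u_n=x/a$ on $\{|x|\le a^{1/2}\}$ and $u_n=0$ elsewhere.
Points outside the chart are counted as having $|x|=\infty$.

\begin{theorem}\label{thm:main}
Assume [B1], and either [B2] or [A2]. Then $\mu_n\{|x|>a_n^{1/2}/4\}$ is
negligible, and $\|p_{n,j}\|_{1,N}=O_*(a_n^{\alpha j})$ for all $j$ and $N$. For
all $k,M\ge0$,
\begin{equation}\label{eq:main}
 \sup_{|\varphi|\le\br u^M}
 \Bigl|\mu_n(\varphi(u_n))-\sum_{j=0}^k\int\varphi\,p_{n,j}\,\dd u\Bigr|
 =O_*\bigl(a_n^{\alpha(k+1)}\bigr),
\end{equation}
where the supremum is over Borel functions. Put $m_{n,I}:=\mu_n(u_n^I)$. For
$f\in C^\infty(\Theta)$ and $\gamma\in C^\infty(Z)$,
\begin{align}
 \mu_n(f)&=\sum_{|I|\le k}a_n^{|I|}\frac{\partial^If(\theta_0)}{I!}\,m_{n,I}
 +O_*(a_n^{k+1}),\label{eq:f}\\
 \gamma(\widehat z_n)&=\gamma(m(\theta_0))
 +\sum_{l=1}^ka_n^l\,\mathsf Q_l\bigl((m_{n,I})_{1\le|I|\le l}\bigr)
 +O_*(a_n^{k+1}).\label{eq:z}
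\end{align}
Here $\mathsf Q_l$ is a deterministic polynomial that depends only on $W$,
$\gamma$ and the chart. It is homogeneous of degree $l$ when $m_{n,I}$ is given
weight $|I|$.
\end{theorem}

Since \eqref{eq:main} expands each $m_{n,I}$ to any accuracy, both estimators are
expanded up to any power of $a_n$.

\subsection{Relation to existing results and an example}

Testing $\mathcal A_\xi p=\Div F$ against $u$ gives $\int u\,G_\xi F=\int F$. Hence
\begin{equation}\label{eq:mean}
 \mu_n(u_n)=\xi_n+\sum_{j=0}^{k-1}\int r_np_{n,j}\,\dd u+O_*(a^{\alpha(k+1)}).
\end{equation}
Take $\alpha=1/2$ and $k=2$, and write $\phi=\phi_{\xi_n}$. Since
$p_{n,1}=G_{\xi_n}(r_n\phi)+O_*(a)$, formula \eqref{eq:f} becomes
\begin{equation}\label{eq:second}
\begin{aligned}
 \mu_n(f)={}&f(\theta_0)
 +a\,\dd f\Bigl[\xi_n+\int r_n\phi+\int r_nG_{\xi_n}(r_n\phi)\Bigr]\\
 &+\frac{a^2}2\,\partial^2f\,[\xi_n^{\otimes2}+\tau g_0^{-1}]+O_*(a^{5/2}),
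\end{aligned}
\end{equation}
with derivatives taken at $\theta_0$. The construction in
Section~\ref{sec:decision} shows that the second moments enter $\mathsf Q_2$
with coefficients $-\frac12\dd\gamma[g_W^{-1}\partial_i\partial_j\partial_zW]$.
The rest of $\mathsf Q_1$ and $\mathsf Q_2$ is determined by point masses, for
which the decision is given by $m$. Therefore
\begin{equation}\label{eq:secondz}
 \gamma(\widehat z_n)=\mu_n(\gamma\circ m)-\frac{\tau a^2}2\,g_0^{ij}
 \bigl\{\partial_i\partial_j(\gamma\circ m)
 +\dd\gamma[g_W^{-1}\partial_i\partial_j\partial_zW]\bigr\}+O_*(a^{5/2}).
\end{equation}
Under [A1], the term of \eqref{eq:second} that is quadratic in $r_n$ contributes
$o(a^2)$. Substituting the Taylor approximation of $r_n$ from
\cite[Proposition 7.1]{Yano} turns \eqref{eq:second} and \eqref{eq:secondz} into
\cite[Theorem 4.1]{Yano} for $\tau>0$.

\begin{example}
A unique root does not imply localization, so some condition like (i) or (ii)
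is needed. On the Euclidean unit disc, let $U_1$ be smooth and radial, equal to
$|x|^2/2$ near $0$, and minimal exactly on $|x|=1/2$. Take $V=0$ and
\[
 \Psi_n=\dd U_1+|x|^2(x^1\dd x^2-x^2\dd x^1).
\]
The only root is $\theta_0=0$, and [B1] holds. The second summand is dual to a
divergence-free field tangent to circles, so
$\rho_n\propto e^{-U_1/\epsilon_n}$. Thus $\mu_n$ concentrates on $|x|=1/2$.
\end{example}

\section{Universal Bias Reduction of Every Order}\label{sec:bias}

Fix $k\ge2$. Let $\mathcal P$ be the vector bundle over $\Theta^\circ$ whose fibre
$\mathcal P_\theta$ consists of the polynomials on $T_\theta\Theta$ of degree at
most $k$ that vanish at $0$, with the norm induced by $g$. Given smooth sections
$H^{(0)},\dots,H^{(k-1)}$ of $\mathcal P$, define
\begin{equation}\label{eq:est}
 H_n(\vartheta):=\sum_{j=0}^{k-1}a_n^jH^{(j)}_\vartheta(\zeta_n(\vartheta)),
 \qquad
 \widetilde\gamma_n:=\mu_n(\gamma)+\Cov_{\mu_n}(\gamma,H_n).
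\end{equation}
To ensure integrability, we set $H_n(\vartheta)=0$ on $\partial\Theta$ and
wherever $\max_j|H^{(j)}_\vartheta|>n$. Note that $\zeta_n(\theta_t)$ is already
evaluated when \eqref{eq:sde} is simulated.

\begin{theorem}\label{thm:bias}
Assume [S], and fix $\tau>0$.
\begin{enumerate}[label=(\roman*)]
\item For every fixed $V$ there are deterministic smooth sections $H^{(j)}$,
independent of $n$, such that for every $\theta_0\in\Theta^\circ$ and every
$\gamma\in C^{k+1}(\Theta)$,
\begin{align*}
 |\E_{n,\theta_0}[\widetilde\gamma_n]-\gamma(\theta_0)|
 &\le C_{\theta_0}\|\gamma\|_{C^{k+1}}\,a_n^{k+1},\\
 \widetilde\gamma_n&=\gamma(\theta_0)+a_n\,\dd\gamma[\xi_n]+O_*(a_n^{3/2}).
\end{align*}
\item Let $\Theta\subset\R^\pp$, and let $\Theta_1\subset\Theta^\circ$ be compact.
There are smooth vector fields $V^{(j)}$ such that, with
$V=\sum_{j=0}^{k-2}a_n^jV^{(j)}$, the mean of $\mu_n$ has bias $O(a_n^{k+1})$ at
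every $\theta_0\in\Theta_1$.
\end{enumerate}
\end{theorem}

By the second formula in (i), the correction leaves the first-order variance
unchanged. The sections depend on the model, as does the correcting drift of
\cite{Yano}. They are given by the triangular linear system \eqref{eq:H}. For
$k=2$, for instance, $H^{(0)}(v)=-(1+\tau)\br{v,v}/(2\tau^2)$.

\begin{remark}\label{rem:barrier}
Let $Z=\Theta$ and $m=\operatorname{id}$. The estimator of
\cite[Section 5]{Yano} is then
$(1+\tau^{-1})\gamma(\widehat z_n)-\tau^{-1}\mu_n(\gamma)$. Choose linear
coordinates in the chart with $g_0$ the identity, and let $\gamma=\gamma_1^4$,
where $\gamma_1$ is smooth and equals $x^1$ near $\theta_0$. Under [S],
Theorem~\ref{thm:main} gives $\E\gamma(\widehat z_n)\sim3a^4$ and
$\E\mu_n(\gamma)\sim3(1+\tau)^2a^4$. The bias is therefore
$-3(1+\tau)a^4+o(a^4)$, for every $V$ and $W$.
\end{remark}

In exponential families no model-specific calculation is needed.

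\begin{proposition}\label{prop:exp}
Let $X_1,\dots,X_n$ be i.i.d.\ from a minimal exponential family with density
$\exp\{\theta\cdot t(x)-\Lambda(\theta)\}$, and let $\Theta$ lie in the interior
of the natural parameter space. Let $\mu_n$ be the posterior for the Lebesgue
prior on $\Theta$. For $k\ge1$, $\gamma\in C^\infty(\Theta)$ and
$\theta_0\in\Theta^\circ$, the estimator
\[
 \check\gamma_n:=\sum_{j=1}^k(-1)^{k-j}j^k\binom{k+1}{j+1}
 \frac{\mu_n(\gamma\,e^{(j-1)\ell_n})}{\mu_n(e^{(j-1)\ell_n})}
\]
satisfies $\E_{n,\theta_0}[\check\gamma_n]=\gamma(\theta_0)+O(n^{-k})$.
\end{proposition}

The weights are $(-3,4)$ for $k=2$ and $(6,-32,27)$ for $k=3$. The proposition
applies to the shape and the scale in the gamma model of
\cite[Section 6]{Yano}, where no prior removes the leading bias of the
posterior mean.

\section{Proof of Theorem~\ref{thm:loc}}\label{sec:pfloc}

\subsection{Two lemmas}

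We use Harnack's inequality in the following form
\cite[Theorems 8.20 and 8.22]{GT}. Let $A$ be bounded, measurable and uniformly
elliptic, and let $B$ be bounded and measurable. A nonnegative $H^1$ solution of
$\Div(A\nabla p+Bp)=0$ on a ball of radius $4r$ is continuous, and
$\sup p\le C\inf p$ on the concentric ball of radius $r$. The constant depends
only on $\pp$, the bounds on $A$, and an upper bound for $r\|B\|_\infty$.

\begin{lemma}\label{lem:harnack}
Let $\Xi$ be measurable, with $\|\Xi\|_\infty\le\Lambda$, and let
$0<\epsilon\le\Lambda$. Exactly one probability density $\rho\in H^1$ solves
\eqref{eq:stat}. It is continuous and positive, depends measurably on $\Xi$, and
satisfies
\begin{equation}\label{eq:lip}
 \epsilon\,|\log\rho(\theta)-\log\rho(\theta')|
 \le C_\Lambda\{d(\theta,\theta')+\epsilon\}.
\end{equation}
\end{lemma}

\begin{proof}
Test functions in \eqref{eq:stat} are unrestricted at the boundary. Hence, in a
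boundary chart, the even reflection of a solution solves an equation of the
form just described. Harnack's inequality along a chain of balls of radius
comparable to $\epsilon$ gives continuity, positivity and \eqref{eq:lip}.

Let $\rho,\rho'$ be two solutions and $h=\rho'/\rho$. Test the equation for
$\rho'$ with $h$ and that for $\rho$ with $h^2/2$. Subtraction gives
$\int\rho|\dd h|^2=0$, so $h=1$.

Existence is classical for smooth $\Xi$. Suppose that $\Xi_k\to\Xi$ in $L^2$
with bounded sup norms. The corresponding solutions are bounded in $L^\infty$
by \eqref{eq:lip}, and then in $H^1$ by testing with $\rho_k$. Every limit point
solves the equation for $\Xi$. This proves existence in general. With
uniqueness, it proves continuity under such convergence, hence measurability.
\end{proof}

Write $\operatorname{lip}w(y):=\limsup_{y'\to y}|w(y')-w(y)|/d(y,y')$.

\begin{lemma}\label{lem:sard}
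On a Riemannian manifold without boundary, let $F\ge0$ be smooth and let $w$ be
locally Lipschitz with $\operatorname{lip}w\le\sqrt F$. Then $w(\{F=0\})$ is
Lebesgue null.
\end{lemma}

\begin{proof}
We follow the proof of Sard's theorem, by induction on the dimension $l$. The
case $l=0$ is trivial. Work in a chart. A zero of $F$ at which some derivative
is nonzero lies on one of the countably many hypersurfaces
$\{\partial^IF=0,\ \dd\partial^IF\ne0\}$. The hypotheses pass to these, so the
induction hypothesis covers such zeros.

Divide a compact cube into $O(s^{-l})$ cubes of side $s$. On any of them that
contains a zero of infinite order, $\sqrt F\le Cs^l$, so $w$ oscillates by at
most $Cs^{l+1}$. The image of these zeros has measure $O(s)$. Let $s\to0$.
\end{proof}

\subsection{Stability of the Gibbs asymptotics}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Assume $\min U=0$, and put $w_k:=\epsilon_k\log\rho_k+U$. Equation
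\eqref{eq:stat} becomes
\begin{equation}\label{eq:w}
 \int e^{(w_k-U)/\epsilon_k}\br{\dd w_k-v_k,\dd\varphi}\,\dd\!\vol=0 .
\end{equation}
The density $\rho_k$ takes the value $1/\vol(\Theta)$ somewhere. By
\eqref{eq:lip} and the Arzel\`a--Ascoli argument, every subsequence has a further
subsequence along which $w_k$ converges uniformly to a Lipschitz function $w$.
Since $\int\rho_k=1$, we have $\max(w-U)=0$. It therefore suffices to prove that
$w$ is constant.

Let $\Sigma:=\{\theta\in\partial\Theta:\nn U<0\}$, and consider the compact set
\[
 \mathcal C:=\{\dd U=0\}\cup\{\theta\in\Sigma:\dd(U|_\Sigma)=0\}.
\]
We show that $w(\mathcal C)$ is null and that $w(\Theta)=w(\mathcal C)$. Since
$w(\Theta)$ is an interval, this will finish the proof.

\emph{Step 1: $w(\mathcal C)$ is null.} Let $h$ and $\eta$ be smooth, and test
\eqref{eq:w} with $\eta^2e^{(h-w_k)/\epsilon_k}$. Put $X:=\eta(\dd w_k-v_k)$. In the
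space $L^2(e^{(h-U)/\epsilon_k}\vol)$, the result reads
$\|X\|^2=(X,\ \eta(\dd h-v_k)+2\epsilon_k\dd\eta)$. Hence, in that space,
\begin{equation}\label{eq:grad}
 \|\eta\,\dd w_k\|\le\|\eta\,\dd h\|+2\|\eta v_k\|+2\epsilon_k\|\dd\eta\| .
\end{equation}
First take $h=U$. Weak lower semicontinuity gives
$\int\eta^2|\dd w|^2\le\int\eta^2|\dd U|^2$ for all $\eta$, so $|\dd w|\le|\dd U|$
almost everywhere. Since $|\dd U|$ is continuous, $\operatorname{lip}w\le|\dd U|$
at every point of $\Theta$.

Next use collar coordinates $(y,t)$, where $y\in\partial\Theta$ and $t$ is the
distance to the boundary. Take $h(y,t)=U(y,0)$. Then $U-h=c(y)t+O(t^2)$, with
$c=-\nn U>0$ on $\Sigma$. Take $\eta=\eta_1(y)\eta_2(t)$, where
$\eta_1\in C_c^\infty(\Sigma)$, $\eta_2=1$ near $0$, and $U-h\ge c_0t$ on the support
of $\eta$ for some $c_0>0$. Substitute $t=\epsilon_ks$ in \eqref{eq:grad} and divide
by $\sqrt{\epsilon_k}$. The functions $w_k(y,\epsilon_ks)$ converge locally
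uniformly to $w(y,0)$, and the weight converges to $e^{-c(y)s}$. Lower
semicontinuity on the left and dominated convergence on the right give
\[
 \int_\Sigma\eta_1^2\,|\dd(w|_\Sigma)|^2c^{-1}
 \le\int_\Sigma\eta_1^2\,|\dd(U|_\Sigma)|^2c^{-1}.
\]
Thus $\operatorname{lip}(w|_\Sigma)\le|\dd(U|_\Sigma)|$. Now apply
Lemma~\ref{lem:sard} on $\Theta^\circ$ and on $\partial\Theta$ with $F=|\dd U|^2$,
and on $\Sigma$ with $F=|\dd(U|_\Sigma)|^2$.

\emph{Step 2: $w(\Theta)=w(\mathcal C)$.} Fix $t_0\in w(\Theta)$ and $\Lambda>0$.
Let $\nu_k$ be the probability measure proportional to
\[
 \exp\bigl[-\{U+\Lambda(w_k-t_0)^2\}/\epsilon_k\bigr]\vol .
\]
Test \eqref{eq:w} with $\Phi(w_k)$, where
$\Phi'(s)=\exp[-\{s+\Lambda(s-t_0)^2\}/\epsilon_k]$. This gives
$\nu_k(|\dd w_k|^2)=\nu_k(\br{v_k,\dd w_k})$, whence
\begin{equation}\label{eq:small}
 \nu_k(|\dd w_k|^2)\le\|v_k\|_\infty^2\longrightarrow0 .
\end{equation}
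Let $X$ be a smooth vector field with $\br{X,\nn}\ge0$ on $\partial\Theta$. By the
divergence theorem,
\[
 \nu_k\bigl(XU+2\Lambda(w_k-t_0)Xw_k\bigr)\le\epsilon_k\,\nu_k(\Div X).
\]
By \eqref{eq:small}, any weak limit point $\nu$ of $\nu_k$ satisfies $\nu(XU)\le0$.

For each $\theta\notin\mathcal C$ there is such a field with $XU\ge0$ everywhere
and $XU(\theta)>0$. If $\theta$ is interior, cut off the gradient of $U$. If
$\theta\in\partial\Theta$ and $\dd(U|_{\partial\Theta})\ne0$ there, cut off an
extension of the tangential gradient. In the remaining case $\nn U(\theta)>0$,
and we cut off an extension of $\nn$. Hence $\nu$ is supported in $\mathcal C$.

By uniform convergence of $w_k$, the measure $\nu$ is also supported on the
minimizers of $U+\Lambda(w-t_0)^2$. The minimum is at most $\max U$, because $w$
takes the value $t_0$. So some point of $\mathcal C$ satisfies
$\Lambda(w-t_0)^2\le\max U$. Letting $\Lambda\to\infty$ gives
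$t_0\in w(\mathcal C)$.
\end{proof}

\subsection{Concentration on shrinking balls}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
Fix $\beta'\in(\kappa,\beta)$. We work, for large $n$, on the overwhelming event
$\{\|\Xi_n-\Psi^{\theta_0}\|_\infty\le a^{\beta'}\}$. All constants are
deterministic. Write $\epsilon=\epsilon_n$ and $d=d(\cdot,\theta_0)$, and assume
$U(\theta_0)=0$.

Let $h$ be smooth with $\nn h\ge0$, and let $\lambda>0$. Test \eqref{eq:stat} with
$e^{\lambda h/\epsilon}$ and integrate by parts. The boundary term has a sign, and
we obtain
\begin{equation}\label{eq:lyap}
 \mu_n(e^{\lambda h/\epsilon}J)\le0,\qquad
 J:=\br{\Xi_n,\dd h}-\lambda|\dd h|^2-\epsilon\Delta h .
\end{equation}

We first claim that for each $r>0$ there is $c_r>0$ with
\begin{equation}\label{eq:fixed}
 \mu_n\{d\ge r\}\le e^{-c_r/\epsilon}.
\end{equation}
In case (i) this follows from Proposition~\ref{prop:gibbs}. In case (ii), let
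$2s:=\min_{d\ge r}U>0$, and take $h=U$ with $\lambda$ small. Then $J\ge c>0$ on
$\{U\ge s\}$ and $J\ge-C$ elsewhere. So \eqref{eq:lyap} gives
$ce^{2\lambda s/\epsilon}\mu_n\{d\ge r\}\le Ce^{\lambda s/\epsilon}$, which proves the
claim.

Since $\Psi^{\theta_0}(\theta_0)=0$ and $\nabla\Psi^{\theta_0}(\theta_0)=g_0$, we can
choose a small $r$ with $\br{\Psi^{\theta_0},\dd(d^2)}\ge d^2$ on $\{d<r\}$. Let $h$
be smooth, equal to $d^2$ on this ball and constant near $\partial\Theta$. Choose
$\lambda\le1/16$ with $\lambda\max h\le c_r$. By \eqref{eq:fixed}, the set
$\{d\ge r\}$ contributes $O(1)$ to \eqref{eq:lyap}. On $\{d<r\}$,
\[
 J\ge d^2-2a^{\beta'}d-4\lambda d^2-C\epsilon\ge d^2/2-Ca^{2\beta'}.
\]
Within this ball, $J$ is therefore negative only where $d^2\le2Ca^{2\beta'}$, and
$J\ge a^{2\kappa}/4$ where $d\ge a^\kappa$. Consequently
\[
 \tfrac14a^{2\kappa}e^{\lambda a^{2\kappa}/\epsilon}\,\mu_n\{a^\kappa\le d<r\}
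 \le C'e^{C'a^{2\beta'}/\epsilon}.
\]
As $\beta'>\kappa$, this and \eqref{eq:fixed} prove the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

\subsection{The Ornstein--Uhlenbeck equation in weighted spaces}

\begin{lemma}\label{lem:OU}
Let $N>\pp/2+1$. If $p\in H^1_N$, $\int p=0$ and $\mathcal A_\xi p=\Div F+f$, then
\begin{equation}\label{eq:OU}
 \|p\|_{1,N}\le C\br\xi^{2N}(\|F\|_{0,N}+\|f\|_{0,N}).
\end{equation}
The operator $G_\xi:L^2_N\to H^1_N$ is well defined, and it is smooth in
$(\xi,g_0)$ in operator norm. Each derivative grows at most polynomially in
$\xi$, locally uniformly in $g_0$.
\end{lemma}

\begin{proof}
A translation by $\xi$ changes the norms by a factor at most $C\br\xi^N$, so we
may take $\xi=0$. Let $\omega=\br u^{2N}$. Test with $\omega\chi(u/R)^2p$,
integrate the drift term by parts, and let $R\to\infty$. This gives
\[
 \tau\int g_0^{-1}\nabla p\cdot\nabla(\omega p)
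 +\frac12\int(u\cdot\nabla\omega-\pp\,\omega)p^2
 =\int F\cdot\nabla(\omega p)-\int f\omega p .
\]
We have $|\nabla\omega|\le C\omega/\br u$, and
$u\cdot\nabla\omega/\omega\to2N>\pp$ at infinity. By Young's inequality, for some
fixed $R_0$,
\[
 \|p\|_{1,N}\le C\bigl(\|F\|_{0,N}+\|f\|_{0,N}+\|p\|_{L^2(|u|\le R_0)}\bigr).
\]
If the last term could not be dropped, Rellich's theorem would give a nonzero
$p\in H^1_N$ with $\mathcal A_0p=0$ and $\int p=0$. Its Fourier transform is $C^1$
and satisfies $t\cdot\nabla\widehat p=-\tau g_0^{-1}[t,t]\,\widehat p$ and
$\widehat p(0)=0$. Integration along rays gives $\widehat p=0$, a contradiction.
This proves \eqref{eq:OU}.

If $F$ is a polynomial times $\phi_0$, then $\Div F$ is a finite combination of
the $\partial^I\phi_0$ with $|I|\ge1$. Since
$\mathcal A_0\partial^I\phi_0=-|I|\,\partial^I\phi_0$, the equation is solvable
for such $F$. These $F$ are dense in $L^2_N$, so \eqref{eq:OU} gives existence and
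uniqueness for all $F$.

Let $G'$ be the operator for $(\xi',g_0')$, and $p'=G'F$. Then
\[
 p'=G_\xi\bigl\{F+(\xi'-\xi)p'-\tau\bigl((g_0')^{-1}-g_0^{-1}\bigr)\nabla p'\bigr\}.
\]
For $(\xi',g_0')$ near $(\xi,g_0)$ the resulting Neumann series converges. So
$G_\xi$ is analytic in $(\xi,g_0^{-1})$, with derivatives of order $l$ bounded by
$C_l\|G_\xi\|^{l+1}$.
\end{proof}

\subsection{Expansion of the invariant density}

By Theorem~\ref{thm:loc} we may assume [A2]. After decreasing $\kappa$, we may
assume that $\kappa<1/2$ and that $\mu_n\{|x|\ge a^\kappa\}$ is negligible. Put
$R:=a^{\kappa-1}$. Let $p$ be the Lebesgue density of $\mu_n$ in the variable
$u=x/a$ on $|u|\le2R$. In this variable,
\[
 \mathcal L:=2a^2L_n=\tau A^{ij}\partial_i\partial_j+B\cdot\nabla,\qquad
 A=g^{-1}(au),\quad B=\{\zeta_n+aV-\tau a\Gamma\}(au).
\]
Hence $J:=\tau\Div(Ap)-Bp$ satisfies $\Div J=0$. By [B1], applied with
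$\kappa/2$, there is an overwhelming event $\mathcal E_n$ on which
\begin{equation}\label{eq:drift}
 |B(u)+u|\le|\xi_n|+\br u/2\qquad(|u|\le2R).
\end{equation}

\emph{Step 1: a priori bounds.} Let $l\ge2$. On $\mathcal E_n$, inequality
\eqref{eq:drift} gives
\[
 \mathcal L\br u^l\le-\tfrac l4\br u^l+C\br{\xi_n}^l .
\]
Apply stationarity to $\br u^l\chi(u/2R)$. On $R\le|u|\le2R$, the image of this
function under $\mathcal L$ is at most $C\br{\xi_n}R^l$ in absolute value, and
this region has negligible mass. Therefore
\begin{equation}\label{eq:mom}
 \one_{\mathcal E_n}\int_{|u|\le R}\br u^lp\,\dd u=O_*(1)\qquad\text{for every }l.
\end{equation}
In particular, $\mu_n\{|x|>ca^{1/2}\}$ is negligible for each $c>0$.

Let $|y|\le R-3$. On the ball $|u-y|\le3$, the first-order coefficient of the
equation $\Div J=0$ is at most $\Lambda:=C\br{\xi_n}\br y$, where we take $C\ge4$.
Harnack's inequality on balls of radius $1/\Lambda$ gives
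\[
 \sup_{|u-y|\le2}p\le C\Lambda^\pp\int_{|u-y|\le3}p .
\]
Testing the equation with $p$ times the square of a cutoff then yields
\[
 \|p\|_{H^1(|u-y|\le1)}\le C\Lambda^{\pp+1}\int_{|u-y|\le3}p .
\]
Together with \eqref{eq:mom}, this shows that
\begin{equation}\label{eq:decay}
 \one_{\mathcal E_n}\sup_{|y|\le R-3}\br y^l\,\|p\|_{H^1(|u-y|\le1)}=O_*(1)
 \qquad\text{for every }l.
\end{equation}

\emph{Step 2: a fixed-point equation.} Put $\widetilde\chi(u):=\chi(2a^{1/2}u)$ and
$\widetilde p:=\one_{\mathcal E_n}\widetilde\chi p$. By \eqref{eq:decay},
$\|\widetilde p\|_{1,N}=O_*(1)$ for all $N$. Also $1-\int\widetilde p$ is
negligible. On the support of $\widetilde\chi$ we have $A=g_0^{-1}+E_n$ and
$B=\xi_n-u+r_n$. Thus, on $\mathcal E_n$,
\[
 \mathcal A_{\xi_n}\widetilde p
 =\Div\{r_n\widetilde p-\tau\Div(E_n\widetilde p)\}
 +\Div(\tau pA\nabla\widetilde\chi)+J\cdot\nabla\widetilde\chi .
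\]
The functions $pA\nabla\widetilde\chi$ and $J\cdot\nabla\widetilde\chi$ are supported
where $a^{-1/2}/4\le|u|\le a^{-1/2}/2$. By \eqref{eq:decay}, on $\mathcal E_n$ they
are negligible in every $L^2_N$. Apply \eqref{eq:OU} to
$\widetilde p-(\int\widetilde p)\phi_{\xi_n}-T_n\widetilde p$, which has integral
zero. We obtain
\begin{equation}\label{eq:fp}
 \widetilde p=\phi_{\xi_n}+T_n\widetilde p+e_n,
\end{equation}
where $\|e_n\|_{1,N}$ is negligible for all $N$.

\emph{Step 3: iteration.} By [B1], $|r_n|\le O_*(a^\alpha)\br u^2$. Moreover
$|E_n|+|\nabla E_n|\le Ca\br u$. So, for every $N$, the norm of
$T_n:H^1_{N+2}\to H^1_N$ is $O_*(a^\alpha)$. This proves the bound on $p_{n,j}$.
Iterating \eqref{eq:fp} gives
\[
 \widetilde p-\sum_{j=0}^kp_{n,j}=T_n^{k+1}\widetilde p+\sum_{j=0}^kT_n^je_n,
\]
and the right side is $O_*(a^{\alpha(k+1)})$ in every $H^1_N$. For
$N>M+\pp/2$, this norm dominates the norm of $L^1(\br u^M\dd u)$. Finally, if
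$|\varphi|\le\br u^M$, then
\[
 \Bigl|\mu_n(\varphi(u_n))-\int\varphi\widetilde p\Bigr|
 \le Ca^{-M/2}\bigl(\mu_n\{|x|>a^{1/2}/4\}+\one_{\mathcal E_n^c}\bigr),
\]
which is negligible. This proves \eqref{eq:main}. In particular
$\mu_n(|u_n|^l)=O_*(1)$ for all $l$, and Taylor's formula gives \eqref{eq:f}.

\subsection{Expansion of the decision rule}\label{sec:decision}

The first step follows \cite[Section 7.3]{Yano}. Choose a small closed
coordinate ball $D\subset Z^\circ$ centred at $m(\theta_0)$, such that $W$ is smooth
near $\{\theta_0\}\times D$ and $W(\theta_0,\cdot)$ is strongly convex on $D$. Put
$\widetilde Q_n(z):=\mu_n(W(au_n,z))$. Since $|au_n|\le a^{1/2}$, we have
$\widetilde Q_n\to W(\theta_0,\cdot)$ in $C(Z)$ and in $C^2(D)$, uniformly in the
data. For large $n$, therefore, $\widetilde Q_n$ is uniformly strongly convex on
$D$, has its minimizer $\widetilde z_n$ in $D^\circ$, and exceeds its minimum by a
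fixed amount outside $D^\circ$.

The quantity $\delta_n:=\sup_Z|Q_n-\widetilde Q_n|$ is negligible, and
$\widetilde Q_n(\widehat z_n)\le\widetilde Q_n(\widetilde z_n)+2\delta_n$. Hence, on an
overwhelming event, $\widehat z_n\in D$ and
$|\widehat z_n-\widetilde z_n|^2\le C\delta_n$. So
$\gamma(\widehat z_n)-\gamma(\widetilde z_n)$ is negligible.

For small $s=(s_I)_{1\le|I|\le k}$, the implicit function theorem gives a smooth
solution $z(s)$, with $z(0)=m(\theta_0)$, of
\[
 \partial_zW(\theta_0,z)
 +\sum_{1\le|I|\le k}\frac{s_I}{I!}\,\partial_x^I\partial_zW(\theta_0,z)=0 .
\]
Take $s_{n,I}:=a^{|I|}m_{n,I}$, so that $|s_{n,I}|\le a^{1/2}$. By strong convexity
and Taylor's formula in $x$,
\[
 |\widetilde z_n-z(s_n)|\le C|\partial_z\widetilde Q_n(z(s_n))|
 \le Ca^{k+1}\mu_n(|u_n|^{k+1})=O_*(a^{k+1}).
\]
Let $\mathsf Q_l$ be the part of weight $l$ in the Taylor series of
$\gamma(z(s))$ at $0$. It does not depend on $k\ge l$. Since
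$s_{n,I}=O_*(a^{|I|})$, we obtain \eqref{eq:z}. \qed

\section{Proofs of the Remaining Results}\label{sec:rest}

\subsection{Verification of the assumptions}

\begin{proof}[Proof of Proposition~\ref{prop:S}]
Write $\Psi_n=\Psi^{\theta_0}+a\mathbb G_n$. The form $\Psi^{\theta_0}$ is smooth,
and $g^{-1}\Psi^{\theta_0}(x)=x+O(|x|^2)$. It thus suffices to prove
\begin{equation}\label{eq:emp}
 \|\mathbb G_n\|_\infty=O_*(1),\qquad
 \sup_{|u|\le a^{\kappa-1}}\frac{|\mathbb G_n(au)-\mathbb G_n(0)|}{\br u}
 =O_*(a^\alpha).
\end{equation}
In case (a), the Rosenthal and Sobolev inequalities give
$\|\mathbb G_n\|_{C^1}=O_*(1)$, which is enough.

In case (b) we use \cite[Theorem 2.14.1]{VW}. For a measurable class with
envelope $F$, it bounds the $L^q$ norm of the supremum of the empirical process
by $C_q\mathcal J\,\|(n^{-1}\sum_iF(X_i)^2)^{1/2}\|_{L^q}$, where $\mathcal J$ is
the uniform entropy integral. The class $\{\psi(\cdot,\vartheta)\}$ is built by
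sums and products from bounded Lipschitz parametric classes and a VC class of
half-spaces. This gives the first bound in \eqref{eq:emp}.

The increments $\psi(\cdot,\vartheta)-\psi(\cdot,\theta_0)$ with
$|\vartheta-\theta_0|\le s$ have the envelope
\[
 F_s=Cs+C\,\one\{|Y-b(S)\cdot\theta_0|\le Cs\},
\]
and their entropy integrals are bounded in $s$ for the same reason. The
indicator has mean $O(s)$. For $s\ge a$, binomial moment bounds therefore show
that $\sup_{|x|\le s}|\mathbb G_n(x)-\mathbb G_n(0)|$ has $L^q$ norm at most
$C_qs^{1/2}$. Taking $s=2^ja$, we bound the $L^q$ norm of the second supremum in
\eqref{eq:emp} by $C_q\sum_{j\ge0}2^{-j}(2^ja)^{1/2}=O(a^{1/2})$.
\end{proof}

\subsection{Expansion of expectations}

Assume [S]. Let the true value $\theta$ range over a chart
$O\subset\Theta^\circ$, which in case (b) is the standard one. We apply
Theorem~\ref{thm:main} in the coordinates $x=\vartheta-\theta$. A sequence
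$c_n(\theta)$ is called \emph{expandable} if there are $c^{(j)}\in C^\infty(O)$ with
\[
 c_n(\theta)=\sum_{0\le j<K}a^jc^{(j)}(\theta)+O(a^K)
 \qquad\text{for all }K\text{ and all }\theta\in O.
\]
Define
\[
 \eta_i(u):=-\chi(a^{1/2}u)\,(g^{-1}\psi)(X_i,\theta+au),\qquad
 y_n:=a\sum_{i=1}^n\eta_i .
\]
Then $y_n(u)=\chi(a^{1/2}u)\zeta_n(\theta+au)$ and $y_n(0)=\xi_n$. For a Borel map
$y:\R^\pp\to\R^\pp$, put $|y|_M:=\sup_u|y(u)|/\br u^M$. We have
$|\eta_i|_0=O_*(1)$ and, by [B1], $|y_n|_2=O_*(1)$.

We repeatedly use the following form of Taylor's formula. For smooth $c$,
\begin{equation}\label{eq:taylor}
 \Bigl|\chi(a^{1/2}u)\,c(\theta+au)
 -\sum_{|I|<K}a^{|I|}\frac{\partial^Ic(\theta)}{I!}u^I\Bigr|
 \le C\|c\|_{C^{K+1}}\,a^K\br u^{2K},
\end{equation}
where the norm is taken near $\theta$. The same bound holds for the first
$u$-derivatives of the difference. The cutoff is harmless because
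$a|u|^2\ge1/4$ wherever it differs from $1$.

A \emph{tame form} is a family $\calT(\theta,\xi)[y_1,\dots,y_r]$, $r\ge0$, of real
multilinear forms on Borel maps of polynomial growth, with two properties.
First, it is smooth in $(\theta,\xi)\in O\times\R^\pp$, and for every $M$ the
form and each of its derivatives obey a bound $C\br\xi^C\prod_i|y_i|_M$, locally
uniformly in $\theta$. Second, it is measurable in any parameter on which its
arguments depend jointly measurably. Evaluation of a component at $u=0$ is tame.
Products of tame forms are tame, and so are their $\xi$-derivatives and their
integrals in $\xi$ against a polynomial times $N(0,g(\theta)^{-1})$.

\begin{lemma}\label{lem:tame}
For every tame form, $\E_{n,\theta}\,\calT(\theta,\xi_n)[y_n,\dots,y_n]$ is
expandable.
\end{lemma}

\begin{proof}
\emph{Step 1.} Suppose that $\calT$ does not depend on $\xi$, and fix indices
$i_1,\dots,i_r$, possibly repeated. We show that
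$\E\,\calT(\theta)[\eta_{i_1},\dots,\eta_{i_r}]$ is expandable.

In case (a), apply \eqref{eq:taylor} to each argument. Up to $O(a^K)$, the
expectation is a polynomial in $a$. Its coefficients are sums of values of
$\calT(\theta)$ on monomials, multiplied by joint moments of derivatives of
$g^{-1}\psi$ at $\theta$. These are smooth in $\theta$.

In case (b), condition on the $S_i$ and put $t_i:=(Y_i-b(S_i)\cdot\theta)/a$. The
indicator in $\eta_i$ equals $\one\{t_i\le0\}+\delta_{i,t_i}(u)$, where
\[
 \delta_{i,t}(u):=\one\{t\le b(S_i)\cdot u\}-\one\{t\le0\}.
\]
This function depends neither on $\theta$ nor on $n$. It vanishes unless
$|t|\le C|u|$, so $|\delta_{i,t}|_M\le C_M\br t^{-M}$ for all $M$. Apply
\eqref{eq:taylor} to $g^{-1}\psi_0$ and $g^{-1}\psi_1$, and expand by
multilinearity. Each term is a product of a power of $a$, a smooth coefficient,
some indicators $\one\{t_i\le0\}$, and a value of $\calT(\theta)$. The arguments
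of $\calT(\theta)$ are monomials, some of them multiplied by a $\delta_{i,t_i}$.

An index $i$ for which no $\delta_{i,t_i}$ occurs contributes the factor $1$ or
$F_\theta(b(S_i)\cdot\theta\mid S_i)$. In the remaining variables $t_i$, the value
of $\calT(\theta)$ and all its $\theta$-derivatives decay faster than any power.
These variables are independent, with densities
$aF_\theta'(b(S_i)\cdot\theta+at\mid S_i)$. Taylor expansion of the densities in
$at$ gives an expansion in $a$ with smooth coefficients. All bounds are uniform
in the $S_i$, whose law is free of $\theta$, so we may integrate over them.

\emph{Step 2.} For general $\calT$, multilinearity and exchangeability give
\begin{equation}\label{eq:part}
 \E\,\calT(\theta,\xi_n)[y_n,\dots,y_n]
 =\sum_\pi a^r\,n(n-1)\cdots(n-l+1)\;
 \E\,\calT(\theta,\xi_n)[\eta_{\pi(1)},\dots,\eta_{\pi(r)}].
\end{equation}
Here $\pi$ runs over partitions of $\{1,\dots,r\}$, its blocks are numbered
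$1,\dots,l$, and $\pi(j)$ is the block containing $j$. Fix $\pi$, and write
\[
 \xi_n=\sqrt{1-la^2}\,\xi'+a\sum_{i\le l}\eta_i(0),\qquad
 \xi':=(n-l)^{-1/2}\sum_{i>l}\eta_i(0).
\]
Then $\xi_n-\xi'=O_*(a)$. Expand $\calT(\theta,\xi_n)$ around $\xi'$. Up to
$O_*(a^K)$, we get a finite sum of terms
$a^j\calT'(\theta,\xi')[\eta_{i_1},\eta_{i_2},\dots]$, with $\calT'$ tame and all
indices at most $l$. The vector $\xi'$ is independent of these arguments. Its
summands are centred, have covariance $g(\theta)^{-1}$, and have all moments,
which are smooth in $\theta$.

We now use the Edgeworth expansion for smooth functions of G\"otze and
Hipp~\cite{GH}, which needs no Cram\'er condition. If $F$ is smooth, and $F$ and
each of its derivatives have polynomial growth, then for every $K$,
\[
 \E F(\xi')=\sum_{j<K}(n-l)^{-j/2}\int F\,\mathsf P_j\,\dd N(0,g(\theta)^{-1})
 +O(n^{-K/2}).
\]
The coefficients of the polynomials $\mathsf P_j$ are polynomials in $g(\theta)$
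and the cumulants of the summands. For fixed growth exponents, such $F$ form a
Fr\'echet space. By the uniform boundedness principle, the error is uniform on
its bounded sets. We may thus apply the expansion conditionally on
$X_1,\dots,X_l$, after dividing by the product of the norms $|\eta_{i_j}|_0$.
The Gaussian integrals are tame forms that do not depend on $\xi$, so Step 1
applies to them.

Each expectation on the right of \eqref{eq:part} is therefore expandable. Since
$n=a^{-2}$, the left side has an expansion to every order in integer powers of
$a$, with smooth coefficients and finitely many negative powers. It is bounded,
because $|y_n|_2=O_*(1)$. Hence the negative powers cancel.
\end{proof}

\subsection{Bias reduction}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $V$ be a polynomial in $a$ whose coefficients are smooth vector fields. With
$\theta$ the true value, put $\lambda:=a^{-1}\exp_\theta^{-1}$ on
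$\{d(\cdot,\theta)\le a^{1/2}\}$ and $\lambda:=0$ elsewhere. For a smooth section
$H$ of $\mathcal P$, write $H(\zeta_n)$ for the function equal to
$H_\vartheta(\zeta_n(\vartheta))$ on this ball and to $0$ elsewhere. The
complement of the ball has negligible mass, and
$\|H_n\|_\infty=O_*(a^{-k-2})$. So replacing $H_n$ by
$\sum_ja^jH^{(j)}(\zeta_n)$ in \eqref{eq:est} has a negligible effect. For
$q\in\mathcal P_\theta$, define
\[
 \mathsf e_n[q]:=\E_{n,\theta}\,\mu_n(q(\lambda)),\qquad
 \mathsf M_n(H)[q]:=\E_{n,\theta}\Cov_{\mu_n}(q(\lambda),H(\zeta_n)).
\]

\emph{Step 1: these quantities are expandable.} Work in a chart, take $q$ to be a
monomial, and fix $K$. Consider the $\mu_n$-averages of $q(\lambda)$, of
$H(\zeta_n)$ and of their product. Replace $\lambda$ and the coefficients of $H$
by Taylor polynomials, and replace $\zeta_n$ by $y_n(u_n)$. This changes the
averages by $O_*(a^K)$. The new integrands are random, but bounded by
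$O_*(1)\br{u_n}^M$ for some $M$. Since \eqref{eq:main} is uniform in $\varphi$, it
applies to them, and we take enough terms to make its error $O_*(a^K)$.

In the recursion \eqref{eq:rec}, use \eqref{eq:taylor} to replace $r_n-y_n$ and
$E_n$ by polynomials in $(a,u,\xi_n)$ with coefficients smooth in $\theta$. By
Lemma~\ref{lem:OU}, this again costs $O_*(a^K)$. Every remaining term is a power
of $a$ times the integral of a function built from $\phi_{\xi_n}$ in finitely
many steps. The steps are multiplication by a polynomial or by a component of
$y_n$, differentiation from $H^1_N$ to $L^2_N$, and application of $G_{\xi_n}$.
Multiplication by $y$ maps $L^2_{N+M}$ to $L^2_N$ with norm at most $|y|_M$. By
Lemma~\ref{lem:OU}, each such integral is thus a tame form evaluated at $\xi_n$
and $(y_n,\dots,y_n)$.

Products of tame forms are tame, so Lemma~\ref{lem:tame} gives
\[
 \mathsf e_n\sim\sum_{j\ge0}a^j\mathsf e^{(j)},\qquad
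 \mathsf M_n(H)\sim\sum_{j\ge0}a^j\mathsf M^{(j)}(H).
\]
The left sides do not depend on the chart. Hence the coefficients are smooth
sections of the dual bundle $\mathcal P^*$ over $\Theta^\circ$.

\emph{Step 2: the leading term is invertible.} Let $\xi\sim N(0,g(\theta)^{-1})$ and
$\mathsf N\sim N(0,\tau g(\theta)^{-1})$ be independent of each other and of the
data. By [B1] and the order-zero case of \eqref{eq:main},
\begin{equation}\label{eq:cov}
 \Cov_{\mu_n}(q(\lambda),H(\zeta_n))
 =\Cov_{\mathsf N}\bigl(q(\xi_n+\mathsf N),H_\theta(-\mathsf N)\bigr)+O_*(a^{1/2}).
\end{equation}
The moments of $\xi_n$ converge to those of $\xi$. With
$\bar q(v):=\E q(\xi+v)$, it follows that
\[
 \mathsf e^{(0)}[q]=\E\bar q(\mathsf N),\qquad
 \mathsf M^{(0)}(H)[q]=\Cov(\bar q(\mathsf N),H_\theta(-\mathsf N)).
\]
If $q\ne0$, then $\bar q$ is not constant, as it has the same top-degree part as
$q$. The choice $H_\theta(v)=\bar q(-v)-\bar q(0)$ then makes the covariance
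positive, because $\tau>0$. Hence $\mathsf M^{(0)}:\mathcal P\to\mathcal P^*$ is a
smooth bundle isomorphism. Define successively
\begin{equation}\label{eq:H}
 H^{(j)}:=-(\mathsf M^{(0)})^{-1}
 \Bigl\{\mathsf e^{(j)}+\sum_{i<j}\mathsf M^{(j-i)}(H^{(i)})\Bigr\},
 \qquad 0\le j\le k-1 .
\end{equation}
Then, at every $\theta\in\Theta^\circ$,
\begin{equation}\label{eq:kill}
 \mathsf e_n+\sum_{j<k}a^j\mathsf M_n(H^{(j)})=O(a^k).
\end{equation}

\emph{Step 3: proof of (i).} Taylor's formula gives
$\gamma=\gamma(\theta)+\sum_{l=1}^ka^lq_l(\lambda)+\varrho$. Here
$q_l\in\mathcal P_\theta$, $q_1=\dd\gamma$, $|q_l|\le C\|\gamma\|_{C^{k+1}}$, and
\[
 |\varrho|\le C\|\gamma\|_{C^{k+1}}
 \bigl(a^{k+1}|\lambda|^{k+1}+\one\{d(\cdot,\theta)>a^{1/2}\}\bigr).
\]
The map $\gamma\mapsto\widetilde\gamma_n$ is linear and preserves constants. Since
$\mu_n(H_n^2)=O_*(1)$, the Cauchy--Schwarz inequality shows that $\varrho$
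contributes $\|\gamma\|_{C^{k+1}}O_*(a^{k+1})$. By \eqref{eq:kill}, the term
$a^lq_l(\lambda)$ contributes $O(a^{l+k})|q_l|$ to the expectation. This proves
the bias bound.

For linear $q$ we have $\mathsf e^{(0)}[q]=0$, so
$\Cov(q(\mathsf N),H^{(0)}_\theta(-\mathsf N))=0$. By \eqref{eq:cov},
$\Cov_{\mu_n}(q_1(\lambda),H_n)=O_*(a^{1/2})$. Also
$\mu_n(q_1(\lambda))=\dd\gamma[\xi_n]+O_*(a^{1/2})$. This proves the stochastic
expansion.

\emph{Step 4: proof of (ii).} The bias of the mean is $a\,\E\mu_n(u_n)$, up to a
negligible term. By the argument of Step 1, $\E\mu_n(u_n)$ is expandable. Its
constant term is zero, since $\E\xi_n=0$. Adding $a^jV^{(j)}$ to $V$ changes $r_n$
by $a^{j+1}\chi(a^{1/2}u)V^{(j)}(\theta+au)$, and each $p_{n,i}$ by
$O_*(a^{j+1})$. By \eqref{eq:mean}, it changes $\E\mu_n(u_n)$ by
$a^{j+1}V^{(j)}(\theta)+O(a^{j+3/2})$.

Start from $V=0$. For $j=0,\dots,k-2$, let $V^{(j)}$ be minus the current
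coefficient of $a^{j+1}$, multiplied by a function in $C_c^\infty(\Theta^\circ)$
that equals $1$ on $\Theta_1$. At the end, $\E\mu_n(u_n)=O(a^k)$ on $\Theta_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Put $\eta:=\nabla\Lambda$, $\bar t:=n^{-1}\sum_it(X_i)$, and
\[
 \mathcal I_\epsilon f(y):=
 \frac{\int_\Theta f(\vartheta)\,e^{\{\vartheta\cdot y-\Lambda(\vartheta)\}/\epsilon}\dd\vartheta}
 {\int_\Theta e^{\{\vartheta\cdot y-\Lambda(\vartheta)\}/\epsilon}\dd\vartheta}.
\]
The $j$th ratio in $\check\gamma_n$ is $\mathcal I_{1/(nj)}\gamma(\bar t)$. Laplace's
method gives $\mathcal I_\epsilon f\sim\sum_l\epsilon^lA_lf$, locally uniformly on
$\eta(\Theta^\circ)$. Each $A_l$ is a smooth differential operator followed by
composition with $\eta^{-1}$, and $A_0f=f\circ\eta^{-1}$. Integration by parts
shows that $\mathcal I_\epsilon\{\epsilon\partial_if+(y_i-\eta_i)f\}(y)$ is
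exponentially small. The formal series $A:=\sum_l(-z)^lA_l$ therefore satisfies
\begin{equation}\label{eq:A}
 A(\eta_i+z\partial_i)=y_iA .
\end{equation}

For $h\in C_c^\infty(\R^\pp)$, Taylor's formula and the moments of $\bar t$ give
$\E_{n,\theta}h(\bar t)\sim\sum_ln^{-l}D_lh(\theta)$, locally uniformly in $\theta$.
Each $D_l$ is a smooth differential operator followed by composition with
$\eta$, and $D_0h=h\circ\eta$. We also have
\[
 \E_{n,\theta}[(\bar t_i-\eta_i(\theta))h(\bar t)]
 =n^{-1}\partial_i\E_{n,\theta}h(\bar t).
\]
Integrating this in $\theta^i$ and comparing coefficients, we find that
$D:=\sum_lz^lD_l$ satisfies
\begin{equation}\label{eq:D}
 Dy_i=(\eta_i+z\partial_i)D .
\end{equation}

By \eqref{eq:A} and \eqref{eq:D}, the series $DA=\sum_lz^lB_l$ commutes with each
$\eta_i+z\partial_i$. Thus $[B_l,\eta_i]=-[B_{l-1},\partial_i]$ for $l\ge1$, and
$B_0$ is the identity. If $B_{l-1}$ is the identity or zero, the differential
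operator $B_l$ commutes with all the coordinates $\eta_i$, so it is
multiplication by a function. This function is $B_l1=0$. By induction, $B_l=0$
for all $l\ge1$.

The weights $c_j$ in $\check\gamma_n$ are the Lagrange weights for evaluation at
$-1$ from the nodes $1,1/2,\dots,1/k$. Hence $\sum_jc_jj^{-l}=(-1)^l$ for
$0\le l<k$. On the overwhelming event that $\bar t$ lies in a small fixed
neighbourhood of $\eta(\theta_0)$, this gives
\[
 \check\gamma_n=\sum_{l<k}(-1/n)^lA_l\gamma(\bar t)+O(n^{-k}).
\]
Since $\check\gamma_n$ is uniformly bounded, we conclude that
\[
 \E_{n,\theta_0}[\check\gamma_n]=\sum_{l<k}n^{-l}B_l\gamma(\theta_0)+O(n^{-k})
 =\gamma(\theta_0)+O(n^{-k}).\qedhere
\]
\end{proof}

\end{document}
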